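# Structured Nuclear Norm Matrix Completion: A Canonical Scaling for Every Well-Posed Affine Structure

Claude

*Autonomous unpublished manuscript*

**Keywords:** exact recovery | matrix completion | nuclear norm | operator scaling | structured matrices

## Abstract

Rescaling the rows and columns of a matrix preserves its rank but changes its nuclear norm, and can turn a failing convex relaxation into an exact one. We ask for which affine structures this is possible. With an arbitrary deterministic structure we associate a degree, a spectral gap, and a scaling that solves a cubic matrix equation and does not depend on the data. If the gap vanishes, almost every low-rank matrix of rank at least two has infinitely many completions of the same rank. If the gap is at least inverse polylogarithmic, the scaled nuclear norm recovers a matrix with random singular vectors exactly, from a number of constraints within a polylogarithmic factor of its degrees of freedom. No fully known block, random sampling, or restricted isometry is required. In particular, exact recovery holds for every square structure that leaves a fixed fraction below one half of each row and column unknown, and one half is sharp.

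## 1 | Introduction

Nuclear norm minimization is the standard convex substitute for finding a matrix of least rank in an affine space. It is well understood when the constraints are random: Gaussian measurements [2], randomly placed entries [3], or random coefficients in an operator basis [4]. For random entries, the optimal order of the sample size is now known [5, 6]. In structured problems, however, the constraints are dictated by the application, and the relaxation often fails although the low-rank solution is unique.

Usevich, Gillard, Dreesen, and Markovsky [1] showed that scaling can repair such failures. If all the unknowns lie in one block of columns and the other columns already have the rank of the solution, then shrinking that block makes the relaxation exact whenever the solution is unique. Under these hypotheses the completion also solves a linear system [1, Lemma 5.3]. This leaves open what scaling can do for a general affine structure, where unknowns may occur everywhere and may be tied together arbitrarily.

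We answer this question for typical data. A structure has a gap $\theta\in[0,1]$, which measures how far its constraints are from having a hidden symmetry. A small gap makes rank minimization itself ill-conditioned. Our main theorem shows that, up to a polynomial factor in $1/\theta$ and the logarithm of the size, the only other obstruction is a shortage of constraints. One explicit scaling then makes the nuclear norm exact and stable under noise. The hypothesis on the structure is checked by eigenvalue computations.

"Typical" refers to the random orthogonal model of [3]. The missing directions are arbitrary, but the matrix to be recovered is not itself, for example, a Hankel matrix. The result therefore complements [1, Theorem 3.3] and does not contain it.

Section 2 defines the degree and the gap. Section 3 introduces the scaling and states the results. Section 4 outlines the proof, and Section 5 carries it out. Section 6 contains examples, and Section 7 concludes.

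## 2 | Completion Under an Affine Structure

### 2.1 | Affine Structures

All matrices are real. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms, and $|\cdot|$ for the Euclidean norm. Let $L,K\ge2$ and $n=L+K$. After the known parameters are absorbed in $S_0$, an affine structure takes the form

$$\mathcal S(p)=S_0+\sum_{k=1}^m p_kS_k\in\mathbb R^{L\times K}.$$

Let $\mathcal L=\operatorname{span}\{S_1,\dots,S_m\}\neq\mathbb R^{L\times K}$ be the space of missing directions, and let $E_1,\dots,E_N$ be an orthonormal basis of $\mathcal L^\perp$. What is known about a matrix $X$ is the vector $\mathcal A(X)=(\langle E_k,X\rangle)_{k\le N}$.

**Example 2.1** (running example, patterns). If individual entries are missing, the $E_k$ are the matrices $e_ie_j^T$ at the known positions. These positions are the edges of a bipartite graph.

### 2.2 | Rank Minimization

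Let $X_0$ be an unknown matrix of rank $r$. The completion problem is

$$\min\ \operatorname{rank}X\quad\text{subject to}\quad\mathcal A(X)=\mathcal A(X_0).\tag{RMIN}$$

We denote by $\mathcal T$ the tangent space at $X_0$ to the manifold of rank-$r$ matrices. Its dimension is $r(n-r)$.

### 2.3 | Degree and Gap

The *degree* of the structure is

$$d=\max\Big\{\Big\|\sum_kE_kE_k^T\Big\|,\ \Big\|\sum_kE_k^TE_k\Big\|\Big\}\le n.$$

To treat rows and columns together, put

$$F_k=\frac1{\sqrt d}\begin{bmatrix}0&E_k\\E_k^T&0\end{bmatrix},\quad J=\begin{bmatrix}I_L&0\\0&-I_K\end{bmatrix},\quad\Phi(Z)=\sum_kF_kZF_k,\quad\Sigma=\Phi(I).$$

Then

$$\Sigma\preceq I,\qquad\langle F_k,F_l\rangle=\tfrac2d\,\delta_{kl},\qquad JF_k=-F_kJ.\tag1$$

For $P\in\mathbb R^{n\times n}$, let $P^\circ$ be its component orthogonal to $\operatorname{span}\{I,J\}$.

**Definition 2.2.** The *gap* is the largest $\theta$ such that

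$$\sum_k\|PF_k-F_kQ\|_F^2\ge\theta\big(\|P^\circ\|_F^2+\|Q^\circ\|_F^2\big)\quad\text{for all }P,Q\in\mathbb R^{n\times n}.\tag2$$

Neither $d$ nor $\theta$ depends on the chosen basis. Taking $P=0$ and $Q=xy^T$ with $y\perp x,Jx$ gives $\Sigma\succeq\theta I$. Both diagonal blocks of $\Sigma$ have trace $N/d$, so

$$\theta I\preceq\Sigma\preceq I,\qquad\theta d\max(L,K)\le N\le d\min(L,K).\tag3$$

**Example 2.3** (Example 2.1, continued). For a pattern, $d$ is the largest degree of the graph. Let $d_{\min}$ be the smallest degree and $\lambda_2$ the second smallest Laplacian eigenvalue. Multiply the left side of (2) by $d$. The diagonal entries of $P$ and $Q$ contribute two copies of the Laplacian form, and the other entries contribute at least $d_{\min}-1$ times the sum of their squares. Hence $\theta d\ge\min(\lambda_2,d_{\min}-1)$.

## 3 | A Canonical Scaling for the Nuclear Norm

### 3.1 | The Scaling

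**Lemma 3.1.** *If $\theta>0$, the equation*

$$\sum_kF_kC^{-1}F_k=C^3\tag4$$

*has a unique positive definite solution. It has the form $C=\operatorname{diag}(C_1,C_2)$ and satisfies $\theta^{3/8}I\preceq C\preceq\theta^{-1/8}I$. The iteration $C\leftarrow\Phi(C^{-1})^{1/3}$ converges to it geometrically.*

*Proof.* Thompson's distance between $C$ and $C'$ is the least $t$ with $e^{-t}C'\preceq C\preceq e^tC'$, and this metric is complete [17]. Inversion and $\Phi$ do not increase it. The cube root is operator monotone, and so contracts it by the factor $1/3$. The iteration is thus a contraction, and it preserves block-diagonal matrices. By (3), the extreme eigenvalues $a\le b$ of the fixed point satisfy $b^3\le1/a$ and $a^3\ge\theta/b$, which gives the bounds. □

The proposed relaxation is

$$\min\ \|C_1XC_2\|_*\quad\text{subject to}\quad\mathcal A(X)=\mathcal A(X_0).\tag{NNMIN-C}$$

#### 3.1.1 | Related Work

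Diagonal weights for the nuclear norm were introduced for non-uniform random sampling [7], with exact recovery guarantees in [8]. Deterministic patterns of entries are studied in [9–11]. The exact recovery theorem of [9] needs a strong expander, an additional incoherence condition, and a degree quadratic in the rank. The pairing of a fixed operator with random data is familiar for sparse vectors [12]. We know of no earlier guarantee with a nearly optimal number of constraints for general deterministic affine structures.

Equation (4) is a relative of operator scaling [13], which has $C$ in place of $C^3$ and need not be solvable. When $\Sigma=I$, Definition 2.2 is a spectral gap condition of the kind used in [14]. Equation (4) is the stationarity condition for $\operatorname{tr}C^2+\sum_k\operatorname{tr}[(F_kC^{-1})^2]$. The second term is a quantum $\chi^2$-metric [15], and its recoverability property [16] suggested this choice.

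### 3.2 | Assumptions and Main Theorem

Let $c_0$ be a sufficiently large absolute constant.

**Assumption 3.1.** The structure satisfies $\theta>0$ and $d\ge r\,(\theta^{-1}\log n)^{c_0}$.

**Assumption 3.2.** $X_0=U\Delta V^T$, where $\Delta$ is any fixed positive diagonal $r\times r$ matrix, and $U,V$ are independent, uniformly distributed matrices with orthonormal columns.

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, with probability at least $1-n^{-20}$, the matrix $X_0$ is the unique solution of* (NNMIN-C). *On the same event, every $X$ with $\|C_1XC_2\|_*\le\|C_1X_0C_2\|_*$ satisfies*

$$\|X-X_0\|_F\le\frac{c\,n}{\theta^4\sqrt d}\,|\mathcal A(X-X_0)|,\tag5$$

*where $c$ is an absolute constant.*

If $1/\theta$ is polylogarithmic, then by (3) Assumption 3.1 holds once $N\ge nr\,\mathrm{polylog}(n)$. At least $r(n-r)$ constraints are needed for generic uniqueness. We have not optimized $c_0$.

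**Remark 3.3.** Suppose the data have error at most $\delta$ and the constraint in (NNMIN-C) is relaxed to that tolerance. Then (5) applies to every minimizer, with $|\mathcal A(X-X_0)|\le2\delta$. Also, it is enough that some subspace of $\mathcal L^\perp$ satisfies Assumption 3.1. One uses the scaling of that subspace, and the remaining constraints only shrink the feasible set.

### 3.3 | Discussion of the Assumptions: Well-Posedness

Some assumption on the data is unavoidable, since a matrix supported on one missing entry cannot be distinguished from zero. The next two statements, proved in Appendix A, relate the assumption on the structure to (RMIN). The first shows that the gap is not an artifact of the relaxation.

**Proposition 3.4.** *Let $2\le r\le\min(L,K)/2$ and let Assumption 3.2 hold. With probability at least $1/400$, some nonzero $H\in\mathcal T$ satisfies*

$$|\mathcal A(H)|^2\le c\,\theta\,\frac d{\min(L,K)}\,\|H\|_F^2,$$

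*with $c$ absolute. If $\theta=0$, almost every matrix of rank $r$ has infinitely many completions of rank $r$.*

Conversely, the proof of Theorem 3.2 gives $|\mathcal A(H)|^2\ge c'\theta^2(d/n)\|H\|_F^2$ on $\mathcal T$. So when $L$ and $K$ are comparable and the theorem applies, $1/\theta$ is polynomially equivalent to the local condition number of (RMIN).

The second statement is a verifiable condition for generic uniqueness under a general structure. Conditions of this kind were asked for in [1, Section 7].

**Proposition 3.5.** *If Assumption 3.1 holds with $r+1$ in place of $r$, then almost every $X_0$ of rank $r$ is the unique solution of* (RMIN).

## 4 | Outline of the Proof

We assume Assumptions 3.1 and 3.2 in Sections 4 and 5, and put

$$\eta=\sqrt{r/d}.$$

We write $a\lesssim b$, or $a=O^*(b)$, if $a\le(\theta^{-1}\log n)^{c}\,b$ for an absolute $c$ that does not depend on $c_0$. For matrices, $O^*$ refers to the spectral norm. The constant $c_0$ is chosen last. Thus each quantity that is $O^*(1)$ is at most $n$, and each quantity that is $O^*(\eta^{1/4})$ is much smaller than $\theta^2$. An event is *likely* if it has probability at least $1-n^{-100}$.

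### 4.1 | Optimality Conditions

Let $G=\begin{bmatrix}G_1\\G_2\end{bmatrix}\in\mathbb R^{n\times r}$ be standard Gaussian, with columns $g_1,\dots,g_r$. Set $M_i=G_i^TC_i^2G_i$ and $M_i'=G_i^TG_i$. We may take $U=G_1(M_1')^{-1/2}$ and $V=G_2(M_2')^{-1/2}$. Let $O$ be the orthogonal polar factor of

$$M_1^{1/2}(M_1')^{-1/2}\,\Delta\,(M_2')^{-1/2}M_2^{1/2},$$

and define

$$\Theta=M_1^{-1/2}OM_2^{1/2},\qquad W=C^2\begin{bmatrix}G_1\Theta\\G_2\Theta^{-1}\end{bmatrix}.$$

For $y\in\mathbb R^N$ and $A,R\in\mathbb R^{n\times r}$, write

$$\mathcal F(y)=\sum_ky_kF_k,\qquad\mathcal H_RA=\sum_k\langle A,F_kR\rangle F_kR,\qquad\mathcal H=\mathcal H_G.$$

Note that $\|\mathcal F(y)\|\le|y|$ and $\|\mathcal F(y)G\|_F\le\|\mathcal H\|^{1/2}|y|$.

The map $A\mapsto H(A)=A_1G_2^T+G_1A_2^T$ has range $\mathcal T$, and

$$|\mathcal A(H(A))|^2=d\,\langle A,\mathcal HA\rangle.\tag6$$

Its kernel is the $r^2$-dimensional space $\mathcal N=\{(G_1T,-G_2T^T):T\in\mathbb R^{r\times r}\}$. Every $\mathcal F(y)G$ is orthogonal to $\mathcal N$. So is $W$, because $M_1\Theta=(M_2\Theta^{-1})^T$.

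**Lemma 4.1.** *Suppose that $\|G\|^2\le2n$ and $\mathcal H\succeq\frac12\theta^2I$ on $\mathcal N^\perp$. Suppose also that some $y$ satisfies*

$$\mathcal F(y)G=W,\tag7$$

*and that the $(r+1)$st largest eigenvalue of $C^{-1}\mathcal F(y)C^{-1}$ is at most $1-\theta^2/4$. Then* (5) *holds.*

*Proof.* Let $Y\in\mathcal L^\perp$ be the upper right block of $\mathcal F(y)$. The polar factor of $C_1X_0C_2$ is $\tilde UO\tilde V^T$, where $\tilde U=C_1G_1M_1^{-1/2}$ and $\tilde V=C_2G_2M_2^{-1/2}$. Equation (7) says that

$$C_1^{-1}YC_2^{-1}=\tilde UO\tilde V^T+Y_\perp,\qquad\tilde U^TY_\perp=0,\quad Y_\perp\tilde V=0.$$

The eigenvalue bound gives $\|Y_\perp\|\le1-\theta^2/4$. In particular $\|Y\|_F\le\theta^{-1/4}\sqrt n$.

Let $H=X-X_0$ and $H_\perp=(I-\tilde U\tilde U^T)C_1HC_2(I-\tilde V\tilde V^T)$. The subgradient inequality yields

$$0\ge\langle\tilde UO\tilde V^T,C_1HC_2\rangle+\|H_\perp\|_*\ge\langle Y,H\rangle+\tfrac14\theta^2\|H_\perp\|_*.$$

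Hence $H'=C_1^{-1}H_\perp C_2^{-1}$ satisfies $\|H'\|_F\le4\theta^{-3}\sqrt n\,|\mathcal A(H)|$. Since $H-H'\in\mathcal T$, equation (6) bounds $\|H-H'\|_F$ by a constant times $\theta^{-1}\sqrt{n/d}\,(|\mathcal A(H)|+\|H'\|_F)$. This proves (5). □

### 4.2 | A Candidate Certificate and Its Correction

Put $B_k=C^{-1}F_kC^{-1}$ and $y_k^*=\frac12\langle G,B_kG\rangle$. Equation (4) is equivalent to each of the identities

$$\sum_kF_kB_k=C^2,\qquad\sum_kB_kCB_k=C.\tag8$$

The first makes $y^*$ an approximate solution of (7). The second controls its spectrum.

**Proposition 4.2.** *On a likely event:*

1. *the kernel of $\mathcal H$ is $\mathcal N$, and its other eigenvalues lie in $[\theta^2/2,\,3]$;*
2. *the $(r+1)$st largest eigenvalue of $C^{-1}\mathcal F(y^*)C^{-1}$ is at most $1-\theta^2/3$.*

**Proposition 4.3.** *With probability at least $1-n^{-25}$, equation* (7) *has a solution $y$ with $\|\mathcal F(y-y^*)\|\lesssim\eta^{1/4}$.*

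### 4.3 | Main Steps

As in the golfing scheme of [4], we correct the certificate iteratively. Here there are no fresh samples to spend, and no distinguished basis in which to measure incoherence. We therefore regard each residual as a function of $G$.

1. The gap passes to two auxiliary operators (Section 5.1).
2. Bilinear expressions in Lipschitz functions of $G$ are governed by the large eigenvalues of such operators. This gives Proposition 4.2 (Section 5.2).
3. A Lipschitz residual with small covariance and no linear part keeps these properties under a gradient step, provided the quadratic part of the step is removed (Section 5.3).
4. The first residual can be brought into this form, and $O(\theta^{-2}\log n)$ steps finish the proof (Sections 5.4 and 5.5).

## 5 | Proof of Theorem 3.2

### 5.1 | Two Spectral Gaps

Put $\tilde F_k=\Sigma^{-1/2}F_k$, and define self-adjoint operators on $\mathbb R^{n\times n}$ by

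$$\mathcal K(Z)=\sum_k\tilde F_kZ^T\tilde F_k,\qquad\Psi(Z)=\sum_kB_kZB_k.$$

**Lemma 5.1.** *Both operators have simple eigenvalues $1$ and $-1$. The other eigenvalues have modulus at most $1-\theta$ for $\mathcal K$, and at most $1-\theta^2/2$ for $\Psi$.*

*Proof.* The matrices $\Sigma^{1/2}$ and $J\Sigma^{1/2}$ are eigenvectors of $\mathcal K$ for $1$ and $-1$. Let $Z=\Sigma^{1/2}Q$ be a unit eigenvector orthogonal to both, with eigenvalue $\lambda$. Then $\|Q^\circ\|_F\ge\|\Sigma^{1/2}Q^\circ\|_F\ge1$, and (2) gives

$$2(1\mp\lambda)=\sum_k\|\pm Q^TF_k-F_kQ\|_F^2\ge2\theta.$$

By (8), $C$ and $JC$ are eigenvectors of $\Psi$ for $1$ and $-1$. Let $Z$ be a unit eigenvector orthogonal to both, with eigenvalue $\lambda$. Put $w=\operatorname{tr}(C^{-1}ZCZ^T)$, so that $0<w\le\theta^{-1/2}$. Expanding the squares and using $\Psi(C)=C$ and $\Psi(Z^T)=\lambda Z^T$, we find

$$\sum_k\big\|C^{-1/2}ZB_kC^{1/2}-\lambda\,C^{1/2}B_kC^{-1}ZC^{1/2}\big\|_F^2=(1-\lambda^2)\,w.$$

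The matrix inside the norm is $C^{-1/2}(PF_k-F_kQ)C^{-1/2}$, with $P=ZC^{-1}$ and $Q=\lambda C^{-2}ZC$. Moreover $\|C\|\,\|P^\circ\|_F\ge\|P^\circ C\|_F\ge1$. By (2), the sum is at least $\theta\|C\|^{-4}\ge\theta^{3/2}$. Hence $1-\lambda^2\ge\theta^2$. □

### 5.2 | Bilinear Functions of Gaussian Matrices

Fix $\nu=200\log n$. A nonnegative random variable exceeds $e$ times its $L^\nu$ norm with probability at most $n^{-200}$. For random matrices, the $L^\nu$ norm refers to the spectral norm, and the $L^2$ and $L^4$ norms to the Frobenius norm. Lipschitz constants refer to the Frobenius norm.

Besides the Gaussian Poincaré inequality, we use three standard facts. In them, $\gamma,\gamma'$ are independent standard Gaussian vectors, and all dimensions are at most $n^{8}$.

- **Khintchine inequalities** [18, 19]. One has
$$\Big\|\sum_\alpha\gamma_\alpha M_\alpha\Big\|_{L^\nu}\le c\sqrt\nu\,\max\Big\{\Big\|\sum M_\alpha M_\alpha^T\Big\|,\Big\|\sum M_\alpha^TM_\alpha\Big\|\Big\}^{1/2}.$$
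Applying this twice bounds $\|\sum\gamma_\alpha\gamma'_\beta M_{\alpha\beta}\|_{L^\nu}$ by $c\nu$ times the largest norm of four *flattenings*. These are the matrices obtained by attaching each of $\alpha,\beta$ to the row index or to the column index.
- **Maurey–Pisier inequality** [20, Theorem 2.2]. If $f$ is a locally Lipschitz matrix function whose derivative has polynomial growth, then $\|f(\gamma)-\mathbb Ef\|_{L^\nu}\le\frac\pi2\|\nabla f(\gamma)\gamma'\|_{L^\nu}$.
- **Contraction.** If $\|T\|\le\ell$ and $\varphi$ is convex, then $\mathbb E\varphi(T\gamma)\le\mathbb E\varphi(\ell\gamma')$.

**Lemma 5.2.** *Let $R,R'$ be centered functions of $G$ with values in $\mathbb R^{n\times r}$ and Lipschitz constants $\ell,\ell'$. For a bilinear matrix-valued map $\mathcal B$ and an independent copy $G'$ of $G$,*

$$\|\mathcal B(R,R')-\mathbb E\mathcal B(R,R')\|_{L^\nu}\le5\,\ell\ell'\,\|\mathcal B(G,G')\|_{L^\nu}.$$

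*Proof.* The last two facts bound the left side by $\frac\pi2\big(\ell\|\mathcal B(G',R')\|_{L^\nu}+\ell'\|\mathcal B(R,G')\|_{L^\nu}\big)$. Apply them again to each term, with $G'$ fixed. □

Call a function $R=R(G)\in\mathbb R^{n\times r}$ *equivariant* if $R(JG)=JR(G)$, and $R(G\Xi)=R(G)\Xi$ for all diagonal sign matrices $\Xi$. Events preserved by these symmetries are *invariant*. An equivariant $R$ is odd, and hence centered. If $R,R'$ are equivariant, with columns $R_a,R'_a$, then

$$\mathbb E[R_a(R_b')^T]=0\quad(a\ne b),\qquad\mathbb E\langle R,F_kR'\rangle=\mathbb E\langle R,B_kR'\rangle=0.$$

We measure covariance by the seminorm

$$s(R)=\max_a\max_{|x|=1}\|x^TR_a\|_{L^2}.$$

By the Poincaré inequality, $s(R)$ is at most the Lipschitz constant of $R$.

Now let $A_k$ be one of the families $F_k$, $B_k$, $\tilde F_k$, with corresponding operator $\Phi$, $\Psi$, $\mathcal K$. Each operator has norm at most one. Let $\lambda_l$ be its eigenvalues of modulus greater than $\sqrt\eta$, with orthonormal eigenvectors $Z_l$. Let $\mathcal Z(R)$ be the matrix with columns $Z_lR_a$, indexed by $(l,a)$, and let $\Lambda=\operatorname{diag}(\lambda_l)\otimes I_r$.

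**Lemma 5.3.** *Let $R,R'$ be equivariant with Lipschitz constants $O^*(1)$. The following hold on a likely event.*

1. *$\mathcal Z(G)^T\mathcal Z(G)=I+O^*(\sqrt\eta)$ and $\|\mathcal Z(R)\|^2\le s(R)^2+O^*(\sqrt\eta)$.*
2. *For $A_k=F_k$ or $B_k$,*
$$\sum_k\langle R,A_kR'\rangle A_k=\mathcal Z(R)\Lambda\mathcal Z(R')^T+\mathcal Z(R')\Lambda\mathcal Z(R)^T+O^*(\sqrt\eta).$$
3. *For $A_k=\tilde F_k$, the operator $\tilde{\mathcal H}_R=\Sigma^{-1/2}\mathcal H_R\Sigma^{-1/2}$ satisfies*
$$\tilde{\mathcal H}_R=\mathbb E\tilde{\mathcal H}_R+\sum_{l,a,b}\lambda_l\,(Z_lR_a\otimes e_b)(Z_lR_b\otimes e_a)^T+O^*(\sqrt\eta).$$
*Here $\mathbb E\tilde{\mathcal H}_G=I$ and $\|\mathbb E\tilde{\mathcal H}_R\|\le s(R)^2$.*

*Proof.* The matrix of the operator, with rows $(i,j)$ and columns $(u,v)$, is

$$\mathsf T_{ijuv}=\sum_k(A_k)_{iu}(A_k)_{jv}\ \text{ for }\Phi,\Psi,\qquad\mathsf T_{ijuv}=\sum_k(A_k)_{iv}(A_k)_{uj}\ \text{ for }\mathcal K.$$

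Let $\mathsf T'_{ijuv}=\sum_l\lambda_l(Z_l)_{ij}(Z_l)_{uv}$. We write $\|\cdot\|_{ij|uv}$ for the spectral norm with the indicated row and column indices.

Contracting any one index of $\mathsf T$ with a unit vector gives an array $\sum_kv_k\otimes A_k$ with $\sum_k|v_k|^2\lesssim1$. By (1), its squared Euclidean norm is $O^*(1/d)$. So every flattening of $\mathsf T$ with a single index on one side has norm $O^*(d^{-1/2})$. The Gram matrices of these flattenings are $\sum\lambda^2ZZ^T$ and $\sum\lambda^2Z^TZ$, summed over all eigenpairs. Therefore the same bound holds for $\mathsf T'$, and

$$\sum_lZ_lZ_l^T\preceq\mu I,\qquad\sum_lZ_l^TZ_l\preceq\mu I,\qquad\mu\lesssim\frac1{d\eta}=\frac\eta r.\tag9$$

The bilinear form of the flattening $iv|uj$ of $\mathsf T'$ is $\sum_l\lambda_l\operatorname{tr}(PZ_l^TQZ_l^T)$. Hence $\|\mathsf T'\|_{iv|uj}\le\mu$ by (9) and Cauchy–Schwarz.

We now apply Lemma 5.2 and the iterated Khintchine inequality three times. In a flattening, a Kronecker delta in the column labels of $G$ contributes the factor $1$ if its indices lie on opposite sides, and $\sqrt r$ otherwise.

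*Part 1.* The entry $((l,a),(l',b))$ of $\mathcal Z(R)^T\mathcal Z(R)$ is $R_a^TZ_l^TZ_{l'}R_b$. The two flattenings with both Gaussian indices on one side have norm at most $\sqrt{r\mu}$, since $\sum_{l'}\|Z^TZ_{l'}\|_F^2\le\mu\|Z\|_F^2$. The third has norm $r\|\sum_lZ_lZ_l^T\|\le r\mu$. The fourth has the norm of the bilinear form $\sum_{l,l'}\langle Z_lx_{l'},Z_{l'}x'_l\rangle$, which is at most $\mu$. All four are $O^*(\sqrt\eta)$. The mean is block diagonal in $a$, has norm at most $s(R)^2$, and equals $I$ for $R=G$.

*Part 2.* The entry $(i,u)$ of the left side is $\sum_{a,j,v}\mathsf T_{ijuv}R_{ja}R'_{va}$. Subtracting the two explicit terms replaces $\mathsf T$ by $\mathsf T_{ijuv}-\mathsf T'_{ijuv}-\mathsf T'_{ivuj}$. This array is symmetric in $j,v$, and its flattenings $ij|uv$ and $iv|uj$ have norm at most $\sqrt\eta+\mu$. The other two flattenings contribute $O^*(\sqrt{r/d})$. The left side has mean zero, and by (9) the explicit terms have means $O^*(r\mu)$.

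*Part 3.* The entry $((i,b),(u,a))$ of $\tilde{\mathcal H}_R$ is $\sum_{j,v}\mathsf T_{ijuv}R_{ja}R_{vb}$, and the displayed sum is the contribution of $\mathsf T'$. For the difference, the flattenings have norms

$$\|\mathsf T-\mathsf T'\|_{ij|uv}\le\sqrt\eta,\qquad r\|\mathsf T-\mathsf T'\|_{iv|uj}\lesssim r(d^{-1}+\mu),$$

and $O^*(\sqrt{r/d})$ twice. The displayed sum has a block-diagonal mean of norm $O^*(\mu)$. Finally, $\mathbb E\tilde{\mathcal H}_R$ is block diagonal with blocks $\sum_k\tilde F_k\,\mathbb E[R_aR_a^T]\,\tilde F_k^T$, and $\sum_k\tilde F_k\tilde F_k^T=I$. □

*Proof of Proposition 4.2.* By Part 1, $\mathcal Z(G)$ is within $O^*(\sqrt\eta)$ of an isometry.

By Part 3, the spectrum of $\tilde{\mathcal H}_G-I$ consists, up to $O^*(\sqrt\eta)$, of zeros, the numbers $\lambda_l$ with multiplicity $r(r+1)/2$, and the numbers $-\lambda_l$ with multiplicity $r(r-1)/2$. By Lemma 5.1, exactly $r^2$ of these equal $-1$ and the rest lie in $[-1+\theta,1]$. Using (3), we conclude that $\|\mathcal H\|\le3$ and that at most $r^2$ eigenvalues of $\mathcal H$ are below $\theta^2/2$. These are accounted for by $\mathcal N$.

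By Part 2 with $A_k=B_k$, we have $C^{-1}\mathcal F(y^*)C^{-1}=\mathcal Z(G)\Lambda\mathcal Z(G)^T+O^*(\sqrt\eta)$. By Lemma 5.1, only $r$ diagonal entries of $\Lambda$ exceed $1-\theta^2/2$. □

### 5.3 | One Correction Step

The *linear part* of an equivariant $R$ is its orthogonal projection in $L^2$ onto the linear functions of $G$. Its columns are $\mathbb E[R_ag_a^T]\,g_a$.

**Lemma 5.4.** *Let $D_{ka}$ be symmetric matrices that anticommute with $J$. Suppose that for all $a$ and all unit vectors $h$,*

$$\Big\|\sum_kD_{ka}^2\Big\|\lesssim\beta^2,\qquad\sum_b\Big\|\sum_kh_kD_{kb}\Big\|_F^2\lesssim\beta^2.\tag{10}$$

*Put $q_k=\frac12\sum_ag_a^TD_{ka}g_a$. Then $\mathcal F(q)G$ is equivariant, its linear part has columns $\sum_kF_kD_{ka}g_a$, and $s(\mathcal F(q)G)\lesssim\beta$. On a likely invariant event, $\|\mathcal F(q)\|\lesssim\beta$ and $\mathcal F(q)G$ is $O^*(\beta)$-Lipschitz.*

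*Proof.* Equivariance is immediate. The $D_{ka}$ have trace zero, so $\mathbb Eq=0$ and $\mathbb E[q_kg_ag_a^T]=D_{ka}$, which gives the linear part.

The Jacobian $\nabla q$ is a Gaussian matrix whose two Khintchine parameters are those in (10). Thus $\|\nabla q\|_{L^\nu}\lesssim\beta$. The choice $D_{ka}=F_k$ shows likewise that $\|\mathcal H\|^{1/2}$ has $L^\nu$ norm $O^*(1)$. The three standard facts and (1) then give $\|\mathcal F(q)\|_{L^\nu}\lesssim\beta$.

For two points $G,\bar G$, with $\bar q=q(\bar G)$,

$$\mathcal F(q)G-\mathcal F(\bar q)\bar G=\mathcal F(q-\bar q)G+\mathcal F(\bar q)(G-\bar G),$$

and $q-\bar q=\frac12(\nabla q(G)+\nabla q(\bar G))(G-\bar G)$. This proves the Lipschitz bound on the invariant event where the three norms above are controlled. It also bounds the Jacobian of $\mathcal F(q)G$ everywhere by $\|\mathcal H\|^{1/2}\|\nabla q\|+\|\mathcal F(q)\|$. The Poincaré inequality gives the bound on $s$. □

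**Lemma 5.5.** *Let $R$ be equivariant and $\ell$-Lipschitz, with $\ell\lesssim1$ and zero linear part. Put $z_k=\langle R,F_kG\rangle$ and $D_{ka}=\mathbb E[z_kg_ag_a^T]$. Then:*

1. *$s(\mathcal HR-\Sigma R)\lesssim\eta$;*
2. *Lemma 5.4 applies to $D_{ka}$ with $\beta=\eta$, and the resulting $q$ satisfies $\mathbb E|q|^2\le6\eta^2\|R\|_{L^2}^2$.*

*Proof.* Let $M\in\operatorname{span}\{F_k\}$. Then $\mathbb E\|MR\|_F^2\le r\ell^2\|M\|_F^2$, and the Poincaré inequality gives

$$\mathbb E\langle R,MG\rangle^2\le4r\ell^2\|M\|_F^2.\tag{11}$$

*Part 1.* Fix a unit vector $x$ and a column $b$. Put $M^{(i)}=\sum_k(F_kx)_iF_k$, so that $\sum_i\|M^{(i)}\|_F^2\le2/d$. Let $Q=\sum_iG_{ib}M^{(i)}G$. Then

$$x^T(\mathcal HR)_b=\langle R,Q\rangle,\qquad\mathbb EQ=\Sigma xe_b^T,\qquad\mathbb E\|Q-\mathbb EQ\|_F^2\le4\eta^2.$$

We must therefore bound the odd function $\langle R,Q-\mathbb EQ\rangle$. Its gradient is

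$$(\nabla R)^T(Q-\mathbb EQ)+ue_b^T+w,\qquad u_i=\langle R,M^{(i)}G\rangle,\quad w=\sum_iG_{ib}M^{(i)}R.$$

The first term is $O(\ell\eta)$ in $L^2$, and so is the second, by (11). Because $R$ has no linear part, $\mathbb Ew=0$. Applying the Poincaré inequality to each entry of $w$ gives

$$\mathbb E\|w\|_F^2\le2\sum_i\mathbb E\|M^{(i)}R\|_F^2+2r\ell^2\,\mathbb E\Big\|\sum_iG_{ib}M^{(i)}\Big\|_F^2\le8\ell^2\eta^2.$$

One more use of the Poincaré inequality proves Part 1.

*Part 2.* The function $z$ changes sign under $G\mapsto JG$ and is unchanged under $G\mapsto G\Xi$. Hence $D_{ka}$ anticommutes with $J$, and $q$ is the projection of $z$ onto the Hermite polynomials of degree two. Thus, by (11),

$$\tfrac12\sum_b\Big\|\sum_kh_kD_{kb}\Big\|_F^2=\mathbb E(h^Tq)^2\le\mathbb E(h^Tz)^2\le8\ell^2\eta^2.$$

For the remaining bounds, regard $G$ and $R$ as vectors in $\mathbb R^{nr}$. Let $\mathsf H_{uv}$ and $\mathsf H_{juv}$ be the Hermite polynomials with leading terms $G_uG_v$ and $G_jG_uG_v$. Put $\mathsf R_{ijuv}=\mathbb E[R_i\mathsf H_{juv}]$. The difference $G_j\mathsf H_{uv}-\mathsf H_{juv}$ is linear, and so orthogonal to $R$. Therefore

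$$\mathbb E[z_k\mathsf H_{uv}]=\sum_{i,j}(F_k\otimes I_r)_{ij}\,\mathsf R_{ijuv}.$$

The matrices $F_k\otimes I_r$ are orthogonal with squared norm $2\eta^2$, so Bessel's inequality applies to the sum over $k$.

Contracting the last index of $\mathsf R$ with the unit vector $\xi=x\otimes e_a$ gives $\mathbb E[(\partial_\xi R_i)\mathsf H_{ju}]$, by Gaussian integration by parts. The squared norm of this array is at most $2\,\mathbb E|\partial_\xi R|^2\le2\ell^2$. Hence $\sum_k|D_{ka}x|^2\le4\ell^2\eta^2$.

Finally, the squared norm of $\mathsf R$ is at most $6\|R\|_{L^2}^2$, and so $\mathbb E|q|^2=\frac12\sum_{k,a}\|D_{ka}\|_F^2\le6\eta^2\|R\|_{L^2}^2$. □

**Lemma 5.6.** *In the setting of Lemma 5.5, suppose also that $s(R)\lesssim\sqrt\eta$. Define*

$$R^+=R-\tfrac13\mathcal F(z-q)G=(I-\tfrac13\mathcal H)R+\tfrac13\mathcal F(q)G.$$

*Then $R^+$ is equivariant, has zero linear part, and satisfies $s(R^+)\le s(R)+O^*(\eta)$. On a likely invariant event, $\|\mathcal F(z-q)\|\lesssim\eta^{1/4}$ and $R^+$ is $(\ell+\frac12)$-Lipschitz.*

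*Proof.* The linear part vanishes because $\mathbb E[(z_k-q_k)g_ag_a^T]=0$. The bound on $s$ follows from Lemmas 5.4 and 5.5, since $\|I-\Sigma/3\|\le1$.

On a likely invariant event, Lemma 5.3 and Proposition 4.2 give

$$\|\mathcal F(z)\|\lesssim\eta^{1/4},\qquad\|\mathcal H_R\|\lesssim\sqrt\eta,\qquad\|\mathcal H\|\le3.$$

Take $G,\bar G$ in this event, and mark values at $\bar G$ with a bar. The increment of $(I-\frac13\mathcal H)R$ is

$$(I-\tfrac13\mathcal H)(R-\bar R)-\tfrac13\sum_k\langle F_k\bar R,G-\bar G\rangle F_kG-\tfrac13\mathcal F(\bar z)(G-\bar G).$$

The first term has norm at most $\ell\|G-\bar G\|_F$. The other two together have norm at most

$$\big(\|\mathcal H\|^{1/2}\|\mathcal H_{\bar R}\|^{1/2}+\|\mathcal F(\bar z)\|\big)\|G-\bar G\|_F\lesssim\eta^{1/4}\|G-\bar G\|_F.$$

Lemma 5.4 handles the terms containing $q$. □

To iterate, we need a function that is Lipschitz everywhere.

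**Lemma 5.7.** *Let $R^+$ be equivariant with zero linear part and $\|R^+\|_{L^4}\le n^5$. If it is $\ell$-Lipschitz on a likely invariant event, with $\ell\le n$, then there is an equivariant $(\ell+\frac12)$-Lipschitz function $R$ with zero linear part and $\|R-R^+\|_{L^2}\le n^{-19}$.*

*Proof.* Extend $R^+$ from the event by Kirszbraun's theorem, and average over the finite symmetry group. The result is equivariant, is $\ell$-Lipschitz, vanishes at $0$, and equals $R^+$ on the event. By Cauchy–Schwarz it is within $2n^{-20}$ of $R^+$ in $L^2$. Its linear part thus has $L^2$ norm, and hence Lipschitz constant, at most $2n^{-20}$. Subtract this linear part. □

The $L^4$ hypothesis holds in each use below. This follows from $\|\mathcal H\|\le\|G\|_F^2$, $\|W\|_F\lesssim\|G\|_F$, and the moment bound on $\mathcal F(q)$ in the proof of Lemma 5.4.

### 5.4 | The First Residual

**Lemma 5.8.** *The function $W$ is equivariant, is $O^*(1)$-Lipschitz on a likely invariant event on which $\|G\|^2\le2n$, and satisfies $s(W-C^2G)\lesssim\sqrt{r/n}$.*

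*Proof.* The map $G\mapsto JG$ fixes $\Theta$, and $G\mapsto G\Xi$ replaces it by $\Xi\Theta\Xi$. This gives equivariance.

By (8), $\operatorname{tr}(JC^2)=0$, so $C_1^2$ and $C_2^2$ have the same trace $\tau$. Thus $\Theta$ is a function of the four matrices $M_1/\tau$, $M_2/\tau$, $M_1'/L$, $M_2'/K$. Each has the form $G^TZ^TZG$, with $\|Z\|_F=1$ and $\|Z\|^2\lesssim1/n$ by (3). The computation in Lemma 5.3(1), for this single $Z$, shows that each is $I+O^*(\sqrt{r/n})$ on a likely invariant event. On that event $\|G\|^2\le2n$, and the four matrices are $O^*(n^{-1/2})$-Lipschitz in $G$.

Near the identity, $O$ and $\Theta$ are Lipschitz functions of the four matrices, uniformly in $\Delta$ (compare [21]). Indeed, suppose that an invertible $X$ varies by $\dot X=PX+XQ$. In singular bases of $X$, its polar factor varies by

$$\dot O_{ij}=\frac{\sigma_j(P_{ij}-Q_{ji})+\sigma_i(Q_{ij}-P_{ji})}{\sigma_i+\sigma_j},$$

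so that $\|\dot O\|_F\le2\|P\|_F+2\|Q\|_F$. It follows that $W$ is $O^*(1)$-Lipschitz on the event.

Extend the four matrices from the event by Kirszbraun's theorem, project them onto the convex set of symmetric matrices obeying the above bound, and average over the symmetries. We obtain globally $O^*(n^{-1/2})$-Lipschitz functions $\hat O,\hat\Theta$ that agree with $O,\Theta$ on the event. Moreover, $\hat O$ is orthogonal and $\hat\Theta=\hat O+O^*(\sqrt{r/n})$.

By symmetry, $\mathbb E\hat O$ is diagonal. The Poincaré inequality, applied to the entries of one column, gives $1-(\mathbb E\hat O_{aa})^2\lesssim r/n$. This bound persists when each of the four matrices $M$ is replaced by $I+t(M-I)$ with $0\le t\le1$. Since $\hat O=I$ at $t=0$, continuity shows that $\mathbb E\hat O_{aa}>0$. Consequently $\mathbb E|(\hat\Theta-I)e_a|^2\lesssim r/n$.

For a unit vector $x$, the odd function $x^TG_1(\hat\Theta-I)e_a$ has gradient of norm at most

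$$|(\hat\Theta-I)e_a|+O^*(n^{-1/2})\,|G_1^Tx|.$$

Its $L^2$ norm is therefore $O^*(\sqrt{r/n})$. The same argument applies to $G_2(\hat\Theta^{-1}-I)$. Replacing $\hat\Theta$ by $\Theta$ changes these functions by at most $n^{-19}$ in $L^2$. □

**Lemma 5.9.** *There is a function $y^0$ such that $\rho_0=W-\mathcal F(y^0)G$ is equivariant, has zero linear part, and satisfies $s(\rho_0)\lesssim\eta$. On a likely invariant event, $\rho_0$ is $O^*(1)$-Lipschitz and $\|\mathcal F(y^0-y^*)\|\lesssim\eta$.*

*Proof.* Lemma 5.4 applies to $y^*$ with $\beta=1$. By (8), the linear part of $\mathcal F(y^*)G$ is $C^2G$. For a unit $x$, the cubic form $x^T\mathcal F(y^*)g_b$ has a coefficient array of squared norm

$$\frac r4\sum_i\Big\|\sum_k(F_kx)_iB_k\Big\|_F^2\lesssim\eta^2.$$

After its linear part is removed, its variance is at most six times this number. Thus $s(\mathcal F(y^*)G-C^2G)\lesssim\eta$.

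It remains to cancel the linear part of $W-C^2G$. Its coefficients $\Gamma_a=\mathbb E[W_ag_a^T]-C^2$ commute with $J$, and $\|\Gamma_a\|\lesssim\sqrt{r/n}$ by Lemma 5.8. They are orthogonal to $J$, because $W\perp\mathcal N$ implies $g_a^TJW_a=0$.

By Lemma 5.1, the self-adjoint operator

$$Q\mapsto\Sigma Q+\Phi(Q^T)=\Sigma^{1/2}(I+\mathcal K)(\Sigma^{1/2}Q)$$

has kernel $\operatorname{span}\{J\}$, and its other eigenvalues are at least $\theta^2$. It commutes with $Q\mapsto JQJ$. Hence there are block-diagonal $Q_a$ with

$$\Sigma Q_a+\Phi(Q_a^T)=\Gamma_a,\qquad\|Q_a\|_F\lesssim\sqrt r.$$

By (1), $\|\Phi(xy^T)\|_F\le\sqrt{2/d}$ for unit $x,y$, so $\|\Phi(Q_a^T)\|\lesssim\eta$. The equation for $Q_a$ now gives $\|Q_a\|\lesssim\eta$.

The matrices $D_{ka}=F_kQ_a+Q_a^TF_k$ therefore satisfy the hypotheses of Lemma 5.4 with $\beta=\eta$, and $\sum_kF_kD_{ka}=\Gamma_a$. Take $y^0=y^*+q$ with the corresponding $q$. □

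### 5.5 | Completion of the Proof

*Proof of Proposition 4.3.* Let $t_*=\lceil112\,\theta^{-2}\log n\rceil$. Apply Lemma 5.7 to $\rho_0$ to obtain $R^0$, with Lipschitz constant $\ell_0\lesssim1$. Given $R^t$, form $z^t$, $q^t$, and $(R^t)^+$ as in Lemma 5.6, and obtain $R^{t+1}$ from $(R^t)^+$ by Lemma 5.7. Put

$$y^{t+1}=y^t+\tfrac13(z^t-q^t),\qquad\rho_t=W-\mathcal F(y^t)G.$$

By induction on $t\le t_*$, the function $R^t$ is equivariant, has zero linear part, is $(\ell_0+t)$-Lipschitz, and satisfies

$$s(R^t)\le(t+1)\sqrt\eta,\qquad\|R^t-\rho_t\|_{L^2}\le(t+1)n^{-19}.$$

The lemmas are always used with the same bounds $\ell_0+t_*$ and $(t_*+1)\sqrt\eta$. Their implied constants therefore do not grow with $t$.

Since $\rho_t\perp\mathcal N$, on the event of Proposition 4.2 we have

$$\|(I-\tfrac13\mathcal H)R^t\|_F\le(1-\theta^2/6)\|R^t\|_F+\|R^t-\rho_t\|_F,\qquad\|\mathcal F(q^t)G\|_F\le\sqrt3\,|q^t|.$$

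The complement of this event contributes at most $n^{-20}$ to $\|(R^t)^+\|_{L^2}$. With Lemma 5.5(2), this gives

$$\|R^{t+1}\|_{L^2}\le(1-\theta^2/7)\|R^t\|_{L^2}+n^{-17}.$$

As $\|R^0\|_{L^2}\le n$, it follows that $\|\rho_{t_*}\|_{L^2}\le n^{-14}$. So $\|\rho_{t_*}\|_F\le1/n$, except with probability $n^{-26}$.

By Proposition 4.2(1), there is then a vector $y'$ with $\mathcal F(y')G=\rho_{t_*}$ and $|y'|\le2/(\theta n)\lesssim\eta$. The vector $y=y^{t_*}+y'$ solves (7). On the intersection of the $O(t_*)$ likely events used above,

$$\|\mathcal F(y-y^*)\|\le\|\mathcal F(y^0-y^*)\|+\sum_{t<t_*}\|\mathcal F(z^t-q^t)\|+|y'|\lesssim\eta^{1/4}.\qquad\square$$

*Proof of Theorem 3.2.* Take $y$ from Proposition 4.3. By Proposition 4.2(2) and Weyl's inequality, the $(r+1)$st largest eigenvalue of $C^{-1}\mathcal F(y)C^{-1}$ is at most $1-\theta^2/3+O^*(\eta^{1/4})\le1-\theta^2/4$. Proposition 4.2(1) and Lemma 5.8 supply the other hypotheses of Lemma 4.1. This proves (5), which implies uniqueness. □

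## 6 | Examples

In this section $L=K$, and the data satisfy Assumption 3.2.

### 6.1 | Any Structure With Less Than Half Missing

Take the $S_k$ orthonormal and put

$$\kappa=\max\Big\{\Big\|\sum_kS_kS_k^T\Big\|,\ \Big\|\sum_kS_k^TS_k\Big\|\Big\}.$$

For a pattern, $\kappa$ is the largest number of missing entries in a row or column. If $\mathcal L$ consists of Hankel matrices, then $\kappa\le2+2\log L$.

**Corollary 6.1.** *Every structure satisfies $\theta\ge1-(2\kappa+1)/L$. Hence, for fixed $\beta<1/2$ and large $L$, every structure with $\kappa\le\beta L$ admits exact recovery for all ranks up to $L/\mathrm{polylog}(L)$. This fails for $\beta=1/2$.*

*Proof.* The left side of (2) is unchanged if $(aI+bJ,\,aI-bJ)$ is added to $(P,Q)$. So we may assume $\operatorname{tr}P_{11}=-\operatorname{tr}Q_{22}$ and $\operatorname{tr}P_{22}=-\operatorname{tr}Q_{11}$. Write $\omega=\|P\|_F^2+\|Q\|_F^2$.

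Omit the factor $d^{-1/2}$ in $F_k$, and extend the sum in (2) to an orthonormal basis of all matrices. Computing in the standard basis gives

$$L\omega-2\big(\operatorname{tr}P_{11}\operatorname{tr}Q_{22}+\operatorname{tr}P_{22}\operatorname{tr}Q_{11}+\langle P_{12},Q_{21}^T\rangle+\langle P_{21},Q_{12}^T\rangle\big)\ge(L-1)\omega.$$

The missing directions contribute at most $2\kappa\omega$. Since $L-\kappa\le d\le L$, the first two claims follow.

If $\mathcal L$ is the space of skew-symmetric matrices, then $\kappa=(L-1)/2$. Here $P=Q=\begin{bmatrix}0&I\\I&0\end{bmatrix}$ shows that $\theta=0$, and Proposition 3.4 applies. □

### 6.2 | A Missing Block

Suppose that only the first $\alpha L$ rows and the first $\alpha L$ columns are known, with $\alpha<1/2$ fixed. For $X_0=uv^T$ with unit vectors $u,v$, a certificate for the unscaled problem has $\|Y\|\le1$, $Yv=u$, and $Y_{22}=0$. This forces $|u_2|\le|v_1|$, which is false with high probability. So scaling is necessary.

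The graph has $d=L$ and $\lambda_2\ge\alpha^2L$, and Theorem 3.2 applies for large $L$. The solution of (4) is

$$C_1=C_2\propto\operatorname{diag}\big(I_{\alpha L},\ \varepsilon I_{(1-\alpha)L}\big),\qquad\alpha\varepsilon^3+(1-\alpha)\varepsilon^2=\alpha.$$

This is a two-sided form of the block scaling of [1], with an explicit parameter that does not depend on the data.

### 6.3 | Deterministic Pauli Coefficients

Let $L=2^t$. For $a,b\in\mathbb F_2^t$, define $P_{a,b}e_x=(-1)^{b\cdot x}e_{x+a}$. Suppose that $\langle P_{a,b},X\rangle$ is known for $(a,b)$ in a fixed set $\Omega$. Then $d=|\Omega|/L$ and $\Sigma=C=I$.

The operator $\Phi$ maps each Pauli matrix, placed in one block, to a multiple of the same matrix in the opposite block. The multipliers are the averages over $\Omega$ of the characters of $(a,b,a\cdot b)\in\mathbb F_2^{2t+1}$. So $1-\theta$ is the largest modulus of such an average for a nontrivial character.

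If these moduli are at most $0.99$, then $Lr\,\mathrm{polylog}(L)$ coefficients suffice. Up to logarithms, this matches the count in [4] for randomly chosen coefficients, although that result holds for arbitrary data.

## 7 | Conclusion

For data with random singular vectors, one spectral quantity controls both the conditioning of structured rank minimization and the success of its convex relaxation. When the rank problem is well-conditioned and has a polylogarithmic surplus of constraints, the scaling (4) makes the nuclear norm exact, whatever the affine structure.

Three questions remain. We have not found the best powers of $\log n$ and $1/\theta$. The noise bound (5) is probably not sharp in its dependence on $n$. Finally, the proof uses the randomness of the singular vectors throughout, and a version for generic matrices within a structured family, such as sums of exponentials, would need a different argument.

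## Appendix A

### A Small Gap Makes Rank Minimization Ill-Conditioned

*Proof of Proposition 3.4.* Choose $P,Q$ attaining equality in (2), with $\|P^\circ\|_F^2+\|Q^\circ\|_F^2=1$. In the notation of Section 4.1, let

$$A=[\,Qg_2,\ -P^Tg_1,\ 0,\dots,0\,],\qquad H=H(A).$$

Then $\langle A,F_kG\rangle=g_1^T(F_kQ-PF_k)g_2$, so $\mathbb E|\mathcal A(H)|^2=\theta d$.

Let $\Pi=\operatorname{diag}(\Pi_1,\Pi_2)$, where $\Pi_i$ projects onto the orthogonal complement of the column space of $G_i$. Put $\xi=\|\Pi A\|_F^2$. In $\xi$ we may replace $P,Q$ by $P^\circ,Q^\circ$, and hence $\mathbb E\xi^2\le3$.

Write $g_2=(u,v)$. Conditionally on $g_2$, we have $\mathbb E\Pi_1\succeq\frac12(I-uu^T/|u|^2)$. For a traceless $T$, we have $\mathbb E[(u^TTu)^2/|u|^2]\le2\|T\|_F^2/(L+2)$. Together with the same facts for the second block, these give $\mathbb E|\Pi Qg_2|^2\ge\frac14\|Q^\circ\|_F^2$. The same holds for $P$, so $\mathbb E\xi\ge1/4$. By the Paley–Zygmund inequality, $\xi\ge1/8$ with probability at least $1/192$.

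Now

$$\|H\|_F^2\ge\|\Pi_1A_1G_2^T\|_F^2+\|G_1A_2^T\Pi_2\|_F^2\ge\sigma^2\xi,$$

where $\sigma$ is the least singular value of the two matrices formed by the first two columns of $G_1$ and of $G_2$. Outside an event of probability $1/500$, we have $\sigma^2\ge c'\min(L,K)$ and $|\mathcal A(H)|^2\le1000\,\theta d$. This proves the first claim.

If $\theta=0$, then $\mathcal L\cap\mathcal T\ne\{0\}$ with positive probability. This is an algebraic condition on $G$, so it holds for every matrix of rank $r$. The constant rank theorem then shows that almost every such matrix lies in a fiber of positive dimension. □

### Generic Uniqueness

*Proof of Proposition 3.5.* We use a tangent space argument of the kind found in rigidity theory and tensor identifiability [22, 23].

Let $\varphi(G)=\mathcal A(G_1G_2^T)$ and $X_0=G_1G_2^T$. For almost every $G$, the point $\varphi(G)$ is a nonsingular point of the Zariski closure of the image of $\varphi$, with tangent space $\mathcal A(\mathcal T)$. By Proposition 4.2(1) at rank $r+1$, almost every $G$ can also be extended by a column $(u,v)$ to factors of rank $r+1$ whose tangent space $\mathcal T_+\supset\mathcal T$ meets $\mathcal L$ only in $0$.

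Let $X'$ be a completion of rank at most $r$, and let $x$ belong to its column space. The derivative of $\varphi$ at a factorization of $X'$ takes values in the tangent space at $\varphi(G)$. Hence $\mathcal A(xv^T)=\mathcal A(H)$ for some $H\in\mathcal T$. Since $xv^T-H\in\mathcal L\cap\mathcal T_+$, we get $xv^T\in\mathcal T$. As $v$ is outside the row space of $X_0$, the vector $x$ lies in the column space of $X_0$. Therefore $X'-X_0\in\mathcal L\cap\mathcal T=\{0\}$. □
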